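# Distributionally Robust Off-Policy Evaluation and Learning with Randomized Policies: Sharp Identification and the Limits of Double Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust off-policy evaluation and learning (DROPE/L) use logged data to find policies that do well in every environment in a KL ball. Kallus et al. (2022) gave doubly robust methods for this problem and stated them for stochastic policies. For such policies, however, their objective is not the robust value, because it lets the adversary bias the policy's own random draw. We solve the problem for randomized policies. Their robust value is not identified, and its sharp lower bound averages conditional quantiles. This bound can exceed the value of every deterministic policy by up to $1/e$ of the reward range, and the constant is tight. For evaluation, we give a semiparametrically efficient estimator that needs one outcome regression. For learning, we compete with all mixtures of a policy class using $O(\sqrt N)$ calls to a standard policy learning oracle. With continuous rewards, the minimax regret is of order $\sqrt{d/N}+\epsilon_\pi\epsilon_F+\epsilon_F^2$, where $d$ measures policy complexity and $\epsilon_\pi,\epsilon_F$ are the propensity and outcome errors. With discrete rewards, the last term is $\epsilon_F$. Double robustness is therefore impossible for randomized policies, although our learner retains it against deterministic competitors. The rates for continuous rewards extend to superlinear $f$-divergences and CVaR.

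## 1 Introduction

Treatment rules and recommenders are often trained on records from one population and then used in another. The data show only the outcome of the action taken, and they do not show how the population will change.

Si et al. (2020) address both difficulties by scoring a policy by its worst expected reward over a KL ball of environments. They consider deterministic policies and known propensities. Kallus et al. (2022) allow unknown propensities and stochastic policies. Their methods are doubly robust, meaning that nuisance errors enter only through a product. Their learner fits a continuum of regressions and runs a nonconvex alternating search, and they ask for a more efficient and stable algorithm.

The step from deterministic to stochastic policies changes the problem. An environment is a joint law of the state and the potential outcomes, so a shift in the environment cannot alter the policy's random draw. Randomization can therefore hedge: to hurt a randomized policy, the adversary must favor individuals for whom several actions fail together. The dual formula of Si et al., applied to a stochastic policy, removes this effect. The results of Kallus et al. thus concern the robust value for deterministic policies, and in general a smaller quantity otherwise.

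We determine what logged data can guarantee for randomized policies, and at what statistical cost.

1. We identify the sharp guarantee. Relative to it, deterministic policies can lose almost the whole reward range within a class. Without a class restriction, their worst-case loss is exactly $1/e$ (Section 3).
2. For DROPE, we give an efficient estimator whose upward bias is always bounded by the product rate (Section 4).
3. For DROPL, we give an oracle-efficient learner that competes with the convex hull of the policy class. Every stationary point of its objective is nearly optimal (Section 5).
4. We prove matching lower bounds, which contain a term that known propensities do not remove (Section 6).
5. We extend the upper and lower bounds for continuous rewards to $f$-divergences and CVaR (Section 7).

### 1.1 Related Literature

Later work on DROPL treats concept drift (Wang et al., 2025) and covariate shift with margin conditions (Mandal, 2026), both with deterministic policies. Randomization is known to help under ambiguity (Delage et al., 2019), for example in CVaR classification (Zhai et al., 2021). Sawarni et al. (2025) use it to hedge against Wasserstein shifts of outcomes, with a deterministic benchmark. Adjaho and Christensen (2022) show that Wasserstein-robust welfare can depend on the coupling of potential outcomes.

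The extremal property of comonotone couplings is classical (Meilijson and Nádas, 1979). Bounds based on such couplings and on conditional transport are estimated by Balakrishnan et al. (2023b), Lin et al. (2025) and Ben-Michael (2025); the last also considers policy learning. The closest method to ours is that of Ji et al. (2023). They debias estimated transport potentials and observe that weak duality gives one-sided validity. Our score follows their construction. The ingredient we add is Lemma 4.1, which bounds the remainder by the squared error of a single regression. It also covers costs for which the comonotone coupling is not optimal, so it controls the gradients needed for global optimization.

Our lower bounds use the structure-agnostic framework of Balakrishnan et al. (2023a), with fine-scale mixtures in the spirit of Robins and Ritov (1997). Jin and Syrgkanis (2025) find product and squared terms for linear functionals of a generalized regression. Our target depends nonlinearly on several conditional distributions, and we also bound regret.

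## 2 Preliminaries

The environment $\mathbb P_0$ is the law of a state $S$ and potential outcomes $\mathbf R=(R(1),\dots,R(m))\in[0,1]^m$. We observe $N$ independent copies $z_i=(s_i,a_i,r_i)$ of $Z=(S,A,R)$, where $A\sim\pi_0(\cdot\mid S)$ and $R=R(A)$. Let $F_a(\cdot\mid s)$ and $Q_a(\cdot\mid s)$ be the conditional distribution and quantile functions of $R(a)$, and let $Q=(Q_1,\dots,Q_m)$. Throughout, $U$ is uniform on $(0,1)$ and independent of $S$.

**Assumption 2.1.** We have $\mathbf R\perp A\mid S$ and $\pi_0(a\mid s)\ge\eta>0$. For some $\omega\in(0,1]$, one of the following holds for all $s,a$.

- *Continuous case* ($j=2$): $F_a(t\mid s)-F_a(t'\mid s)\ge\omega(t-t')$ for $0\le t'\le t\le1$.
- *Discrete case* ($j=1$): $F_a(0\mid s)\ge\omega$.

Assumption 2.1 of Kallus et al. implies these conditions. The exponent $j$ will appear in our rates.

A policy maps $s$ to a probability vector $\pi(s)$. We write $\operatorname{conv}(\Pi)$ for the finite mixtures of a class $\Pi$. Its Hamming entropy integral is $\kappa(\Pi)=\int_0^1\sqrt{\log\mathcal N(t^2,\Pi)}\,dt$. Here $\mathcal N(\varepsilon,\Pi)$ is the largest $\varepsilon$-covering number of $\Pi$ over finite samples, with distance given by the fraction of disagreements. Suprema are assumed measurable.

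### 2.1 Distributionally Robust Formulation

For $\delta>0$ and a bounded random variable $X$, let
$$\rho(X)=\inf\{\mathbb E[wX]:w\ge0,\ \mathbb Ew=1,\ \mathbb E[w\log w]\le\delta\}.$$
In any environment $\mathbb P_1$, the expected reward of $\pi$ is $\mathbb E_{\mathbb P_1}[\pi(S)\cdot\mathbf R]$. The robust value is therefore
$$V(\pi)=\inf_{D_{KL}(\mathbb P_1\|\mathbb P_0)\le\delta}\mathbb E_{\mathbb P_1}[\pi(S)\cdot\mathbf R]=\rho(\pi(S)\cdot\mathbf R).\tag{1}$$
KL duality (Hu and Hong, 2013) states that
$$\rho(X)=\sup_{\alpha>0}\{-\alpha\log\mathbb Ee^{-X/\alpha}-\alpha\delta\}=\sup_\nu\mathbb Eh(X,\nu),\tag{2}$$
where $\nu=(\alpha,\lambda)\in(0,\infty)\times\mathbb R$ and
$$h(x,\nu)=\lambda+\alpha(1-\delta)-\alpha e^{(\lambda-x)/\alpha}.$$
The best $\lambda$ is $-\alpha\log\mathbb Ee^{-X/\alpha}$. The function $h$ is jointly concave in $(x,\nu)$.

Kallus et al. work with
$$V^{\rm draw}(\pi)=\sup_\nu\mathbb E\sum_a\pi_a(S)h(R(a),\nu).$$
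This is the value against an adversary who also reweights the action draw. It equals $V$ for deterministic policies. It is convex in $\pi$, so under it no mixture beats its best component.

## 3 The Robust Value of a Randomized Policy

**Example 1: the two objectives differ.** Let $S$ be uniform on $\{1,\dots,m\}$, let $R(a)=1\{a\ne S\}$, and take $\delta\ge\log m$. Every constant action has value $0$. Their uniform mixture has $V=1-1/m$ but $V^{\rm draw}=0$. An arbitrarily small perturbation makes this example satisfy Assumption 2.1 (Lemma A.2).

**Example 2: the value is not identified.** Let $R(1)=U$, and let $R(2)$ be either $U$ or $1-U$. The logged data have the same law in both environments. A fair coin has value $\rho(U)<1/2$ in the first and $1/2$ in the second. No estimator is consistent for both.

The best available guarantee is the smallest value compatible with the data. Define
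$$X_\pi=\pi(S)\cdot Q(U\mid S),\qquad \underline V(\pi)=\rho(X_\pi).\tag{3}$$

**Proposition 3.1.** *Among environments with the given law of $S$ and the given $F_1,\dots,F_m$, the minimum of $V(\pi)$ is $\underline V(\pi)$. The comonotone environment $\mathbf R=Q(U\mid S)$ attains it for all $\pi$ at once. Moreover, $\underline V$ is concave, and*
$$V^{\rm draw}\le\underline V\le V,$$
*with equalities on deterministic policies.*

Randomization helps even under this least favorable coupling, and even against unrestricted deterministic policies.

**Theorem 3.2.** *For every environment, radius and policy $\pi$, some deterministic policy $\pi'$ satisfies*
$$V(\pi')\ge\underline V(\pi)-1/e.$$
*No smaller constant holds over all radii and environments, even in the continuous case of Assumption 2.1.*

Both proofs are in Appendix A. The gain already occurs in the Gaussian simulation of Kallus et al. For fixed $\alpha$, the best action probabilities $p$ at a state maximize $p\cdot\mu-(p\cdot\sigma)^2/(2\alpha)$, where $\mu$ and $\sigma$ collect the conditional means and standard deviations. Where actions $a$ and $b$ tie, a fair coin improves this criterion by $(\sigma_a-\sigma_b)^2/(8\alpha)$.

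## 4 Quantile-Averaged DROPE

### 4.1 The Estimator

We use estimates $\widehat\pi_0\in[\eta,1]$ and $\widehat F$ fitted on an independent sample, and we condition on that sample. For cross-fitting with a fixed number of folds, apply the arguments to each fold. Put $\Delta_a=\widehat F_a-F_a$ and
$$\epsilon_\pi^2=\mathbb E\sum_a(\widehat\pi_0-\pi_0)^2(a\mid S),\qquad \epsilon_F^2=\mathbb E\sum_a\|\Delta_a(\cdot\mid S)\|_2^2,$$
where $\|\cdot\|_2$ is the $L_2[0,1]$ norm.

One regression supplies $\widehat F$: regress $1\{R\le\tau\}$ on $(S,A,\tau)$, with $\tau$ an independent uniform threshold. Then $\epsilon_F^2$ is at most $1/\eta$ times its mean squared estimation error. We take each $\widehat F_a(\cdot\mid s)$ to be an increasing homeomorphism of $[0,1]$, with inverse $\widehat Q_a(\cdot\mid s)$. This costs at most $1/N$ in $\epsilon_F$: project onto nondecreasing $[0,1]$-valued functions, then approximate piecewise linearly.

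Fix $0<\underline\alpha\le\min(1,1/\delta)$ and the quadrilateral
$$\Lambda=\{(\alpha,\lambda):\underline\alpha\le\alpha\le1/\delta,\quad 0\le\lambda\le\alpha\log(2/(\omega\underline\alpha))\}.$$
Call $\pi$ *regular* if the supremum in (2) for $X_\pi$ is attained in $\Lambda$. This holds if its optimal $\alpha$ is at least $\underline\alpha$, as in Assumption 2.3 of Kallus et al. It also holds whenever $\underline V(\pi)\ge\sqrt{2\underline\alpha/\omega}$ (Lemma A.1). Constants $C,c>0$ depend only on $\eta,\omega,\underline\alpha,\delta$ and may change between lines. Note that $m\le1/\eta$.

For $z=(s,a,r)$ and a probability vector $p$, suppress the conditioning on $s$ and define
$$\begin{aligned}\Gamma(z;p,\nu)={}&\int_0^1h(p\cdot\widehat Q(u),\nu)\,du\\&+\frac{p_a}{\widehat\pi_0(a)}\int_0^1h_x\big(p\cdot\widehat Q(\widehat F_a(t)),\nu\big)\big(\widehat F_a(t)-1\{r\le t\}\big)\,dt.\end{aligned}\tag{4}$$
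The Quantile-Averaged DROPE estimator (QA-DROPE) is
$$\widehat V(\pi)=\max_{\nu\in\Lambda}\widehat\Phi(\pi,\nu),\qquad\widehat\Phi(\pi,\nu)=\frac1N\sum_i\Gamma(z_i;\pi(s_i),\nu).$$
The population objective is $\Phi(\pi,\nu)=\mathbb Eh(X_\pi,\nu)$, which is jointly concave. For deterministic $p$, (4) is the usual doubly robust score. No logarithm of an estimated moment is taken, so $\widehat V$ is always finite.

### 4.2 Finite-Sample and Asymptotic Theory

The analysis rests on an expansion at a fixed state. Write $I_g(F)=\int_0^1g(Q(u))\,du$ and $q^a(t)=\widehat Q(\widehat F_a(t))$.

**Lemma 4.1.** *Suppose Assumption 2.1. Let $g\in C^2([0,1]^m)$ satisfy $|\partial_a\partial_bg|\le M_{ab}=M_{ba}$ for $a\ne b$, and set*
$$\operatorname{Rem}_g=I_g(\widehat F)+\sum_a\int_0^1\partial_ag(q^a(t))\Delta_a(t)\,dt-I_g(F).$$
*Then*
$$|\operatorname{Rem}_g|\le\frac8\omega\sum_{a\ne b}M_{ab}\|\Delta_a\|_2^j.$$
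*If $\partial_a\partial_bg\le0$ for all $a\ne b$, then $\operatorname{Rem}_g\le0$.*

The lemma needs no upper bound on the densities, no smoothness of them, and no margin condition. For $\beta\in(0,1)$, define
$$\zeta=\frac{\kappa(\Pi)+\sqrt{\log(e/\beta)}}{\sqrt N}+\epsilon_\pi\epsilon_F,\qquad \mathcal E(\pi)=\mathbb E\sum_a\pi_a(S)(1-\pi_a(S))\|\Delta_a(\cdot\mid S)\|_2^j.$$
The term $\mathcal E(\pi)$ is at most $C\epsilon_F^j$ and vanishes for deterministic policies.

**Theorem 4.2.** *Suppose Assumption 2.1.*

*(i) With probability at least $1-\beta$, every $\pi\in\operatorname{conv}(\Pi)$ satisfies*
$$\widehat V(\pi)\le\underline V(\pi)+C\zeta,$$
*and every regular one satisfies*
$$\widehat V(\pi)\ge\underline V(\pi)-C(\zeta+\mathcal E(\pi)).$$

*(ii) Consider the continuous case with atomless conditional rewards, and fix a regular $\pi$. If $\epsilon_\pi=o_p(1)$ and $\epsilon_\pi\epsilon_F+\epsilon_F^2=o_p(N^{-1/2})$, then*
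$$\widehat V(\pi)=\frac1N\sum_i\Gamma^\star(z_i)+o_p(N^{-1/2}),$$
*where $\Gamma^\star$ is (4) at the true nuisances and the optimal $\nu$. The function $\Gamma^\star-\underline V(\pi)$ is the efficient influence function of $\underline V(\pi)$.*

The proofs are in Appendix B. Since $\underline V\le V$, the estimator overstates the true robust value by at most $C\zeta$, whatever the coupling. For efficiency, it suffices that both nuisance errors are $o_p(N^{-1/4})$.

## 5 Quantile-Averaged DROPL

### 5.1 Learning Algorithm

Now let $\Pi$ consist of deterministic policies. We assume the oracle of standard policy learning: given vectors $g_i\in\mathbb R^m$, it maximizes $\sum_i g_i\cdot\pi(s_i)$ over $\Pi$. Write $\theta=(\pi,\nu)$ and $\Theta=\operatorname{conv}(\Pi)\times\Lambda$, and let $D$ denote the directional derivative.

> **Algorithm 1: QA-DROPL**
>
> 1. Fit $\widehat\pi_0$ and $\widehat F$, and set $T=\lceil\sqrt N\rceil$.
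> 2. For each of $T+1$ equally spaced $\alpha\in[\underline\alpha,1/\delta]$, maximize $\widehat\Phi$ over $\pi\in\Pi$ and $\lambda$ with $(\alpha,\lambda)\in\Lambda$. Let $\theta_0$ be the best point found.
> 3. For $t=0,\dots,T-1$:
>    - Find $\theta'_t\in\Pi\times\Lambda$ maximizing $D\widehat\Phi(\theta_t)[\theta'-\theta_t]$.
>    - Let $\theta_{t+1}$ be whichever of $\theta_t$ and $\theta_t+\frac2{t+2}(\theta'_t-\theta_t)$ has the larger $\widehat\Phi$.
> 4. Return the policy component $\widehat\pi$ of $\theta_T$.

The objective has the form $\lambda+\alpha(1-\delta)-\alpha e^{\lambda/\alpha}\widehat W(\pi,\alpha)$. In Step 2 the best policy therefore does not depend on $\lambda$, and one oracle call finds it. Step 3 is a Frank–Wolfe step (Jaggi, 2013). It needs one oracle call and a comparison of the vertices of $\Lambda$. The total is $2T+1$ calls, each with $O(N)$ one-dimensional integrals.

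### 5.2 Regret Bounds

**Theorem 5.1.** *Suppose Assumption 2.1. With probability at least $1-\beta$, the following hold together.*

*(i) For every regular $\pi\in\operatorname{conv}(\Pi)$,*
$$V(\widehat\pi)\ge\underline V(\widehat\pi)\ge\underline V(\pi)-C(\zeta+\epsilon_F^j).$$

*(ii) For every regular $\pi\in\Pi$,*
$$V(\widehat\pi)\ge\underline V(\widehat\pi)\ge V(\pi)-C\zeta.$$

*(iii) If $\theta\in\Theta$ satisfies $\sup_{\theta'\in\Theta}D\widehat\Phi(\theta)[\theta'-\theta]\le\varepsilon$, then its policy obeys (i) with an additional loss of $\varepsilon$.*

The proof is in Appendix C. Part (i) competes with a benchmark that can exceed the deterministic one by a constant. Part (ii) has the form of the regret bound of Kallus et al., so the search over mixtures keeps double robustness against $\Pi$. One difference is that we measure outcome error on the distribution function, a stronger norm than their norm on its Laplace transform. Their bound concerns a global maximizer, which their algorithm is not guaranteed to find, whereas ours concerns the computed output. Given the standard oracle, this answers their computational question.

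## 6 Minimax Lower Bounds

Let the state space be $[0,1)$ and let $m=2$. Let $\Pi_d$ consist of the deterministic policies that are constant on each of $d$ equal blocks, so $\kappa(\Pi_d)\le\sqrt d$. In this section, $\epsilon_\pi$ and $\epsilon_F$ denote upper bounds on the nuisance errors.

**Theorem 6.1.** *Fix $\delta>0$ and $j\in\{1,2\}$. There are constants $\eta,\omega,\underline\alpha,c>0$ and estimates $(\widehat\pi_0,\widehat F)$ with the following property. Let $d\le N$, $\epsilon_\pi\in[0,1]$ and $\epsilon_F\in[\sqrt{d/N},1]$. Let $\mathcal P$ be the set of instances that satisfy Assumption 2.1 and these error bounds, have comonotone potential outcomes, and make every policy regular.*

*(i) For each $p\in[0,1]$ and each estimator of the value of the constant policy $(p,1-p)$, some instance in $\mathcal P$ forces, with probability at least $1/3$, an error of at least*
$$c\big(N^{-1/2}+\epsilon_\pi\epsilon_F+p(1-p)\epsilon_F^j\big).$$

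*(ii) For each learner with output in $\operatorname{conv}(\Pi_d)$, some instance in $\mathcal P$ forces, with probability at least $1/3$,*
$$\sup_{\pi\in\operatorname{conv}(\Pi_d)}V(\pi)-V(\widehat\pi)\ge c\big(\sqrt{d/N}+\epsilon_\pi\epsilon_F+\epsilon_F^j\big).$$

The proof is in Appendix D. Theorems 4.2 and 5.1 with $\beta=1/4$ match both bounds up to constants. On $\mathcal P$ we have $V=\underline V$, so the obstruction is statistical and persists when the coupling is known.

Take $\epsilon_\pi=0$ and $\epsilon_F=1$, which describes a randomized trial without a reliable outcome model. A deterministic policy can then be evaluated at rate $N^{-1/2}$, but a fair coin has no uniformly consistent estimator. The reason is that two actions may offset each other across states at a scale the model cannot resolve. The data do not reveal this, yet it changes how well a mixture hedges.

## 7 Extension to $f$-divergences

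Let $f:[0,\infty)\to[0,\infty)$ be continuous and convex, with $f(1)=0$ and $f(x)/x\to\infty$. This includes $\chi^2$ and the Cressie–Read divergences of order above one. Replace the KL constraint by $\mathbb Ef(w)\le\delta$. Then $\rho(X)=\sup_\nu\mathbb Eh(X,\nu)$ with
$$h(x,\nu)=\lambda-\alpha\delta-\alpha f^*((\lambda-x)/\alpha),$$
where $f^*(y)=\sup_{w\ge0}\{wy-f(w)\}$ (Shapiro, 2017). Take $\Lambda=[\underline\alpha,1/\delta]\times[0,1]$. For CVaR at level $\gamma\in(0,1)$, take $h(x,\lambda)=\lambda-(\lambda-x)_+/\gamma$ and $\Lambda=[0,1]$.

Since $h$ may now have kinks, we replace each $\|\Delta_a\|_2$ in $\epsilon_F$ and $\mathcal E$ by $\bar\Delta=\max_b\|\Delta_b\|_\infty$. Constants may also depend on $f$ or $\gamma$.

**Theorem 7.1.** *In the continuous case, the following hold for each of these uncertainty sets: Proposition 3.1, the inequality in Theorem 3.2, Theorem 4.2(i), and Theorem 6.1. Any $N^{-1/2}$-approximate maximizer of $\widehat\Phi$ over $\Theta$ satisfies Theorem 5.1(i) and (ii).*

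The proof is in Appendix E. We do not claim the oracle complexity of Algorithm 1 for nonsmooth $h$.

## 8 Concluding Remarks

Randomized policies can be substantially more robust than deterministic ones, and logged data can certify the improvement up to the sharp bound $\underline V$. Learning the best certified mixture costs an extra $\epsilon_F^2$ for continuous rewards and $\epsilon_F$ for discrete rewards. No method avoids this cost using nuisance error bounds alone.

Our rates treat the radius and the regularity constants as fixed, and we have not tested the methods empirically. It remains open how far smoothness in the state can reduce the extra term, and what the sharp guarantee is for randomized policies in sequential problems.

# Appendices

## A Duality and Identification

**Lemma A.1.** *Under Assumption 2.1, $\pi$ is regular if its optimal $\alpha$ is at least $\underline\alpha$, or if $\underline V(\pi)\ge\sqrt{2\underline\alpha/\omega}$.*

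*Proof.* In both cases of the assumption, $F_a(t\mid s)\ge\omega t$, so $X_\pi\le U/\omega$. Hence
$$1\ge\mathbb Ee^{-X_\pi/\alpha}\ge\omega\alpha(1-e^{-1/(\omega\alpha)})\ge\min(\omega\alpha,1)/2.$$
For $\alpha\ge\underline\alpha$, this puts the best $\lambda$ in the stated range. For $\alpha>1/\delta$, the dual objective is at most $1-\alpha\delta<0$. For $\alpha<\underline\alpha$, it is at most $\alpha\log(2/(\omega\alpha))\le\frac34\sqrt{2\underline\alpha/\omega}$, because $\log y\le\frac34\sqrt y$. Both claims follow by compactness. ∎

**Lemma A.2.** *Replace each $F_a(t\mid s)$ by $(1-\omega)F_a(t\mid s)+\omega t$. For fixed $\delta$, the change in $\underline V(\pi)$ and $V^{\rm draw}(\pi)$ tends to zero with $\omega$, uniformly in $\pi$.*

*Proof.* The $L_1$ distance between quantile functions equals that between distribution functions. The relevant reward variable therefore changes in absolute value by some $Y\in[0,1]$ with $\mathbb EY\le\omega$. Apply (2) to $-Y$. Every feasible $w$ satisfies $\mathbb E[wY]\le\alpha\delta+\alpha\log(1+e^{1/\alpha}\omega)$. Let $\omega\to0$ and then $\alpha\to0$. ∎

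**Proof of Proposition 3.1.** Among couplings of given bounded marginals, the comonotone one maximizes the expectation of every convex function of the sum (Meilijson and Nádas, 1979). Apply this conditionally on $S$, with summands $\pi_a(S)R(a)$ and the function $-h(\cdot,\nu)$. It gives
$$\mathbb Eh(\pi(S)\cdot\mathbf R,\nu)\ge\mathbb Eh(X_\pi,\nu).$$
So $V\ge\underline V$, with equality in the comonotone environment. Jensen's inequality gives $\mathbb Eh(X_\pi,\nu)\ge\mathbb E\sum_a\pi_a(S)h(R(a),\nu)$, so $\underline V\ge V^{\rm draw}$. For deterministic $\pi$, the three expectations coincide. Finally, $X_\pi$ is linear in $\pi$ and $\rho$ is concave. ∎

**Proof of Theorem 3.2.** *The inequality.* Fix $s$ and $p=\pi(s)$. The losses $L_a(u)=1-Q_a(u\mid s)$ are nonnegative and nonincreasing. Put $L=\sum_ap_aL_a$. We claim that some action satisfies $L_a\le L+1/e$ everywhere.

Otherwise, each $a$ has a point $u_a$ with $\ell_a:=L_a(u_a)>L(u_a)+1/e$. Relabel so that $u_1\ge\dots\ge u_m$, and let $y_k=\sum_{a\le k}p_a\ell_a$. Monotonicity gives $L(u_k)\ge y_k$, so $\ell_k>y_k+1/e$. Therefore
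$$p_k=\frac{y_k-y_{k-1}}{\ell_k}\le\frac{y_k-y_{k-1}}{y_k+1/e}\le\log\frac{y_k+1/e}{y_{k-1}+1/e}.$$
Summing yields $1\le\log(e(y_m+1/e))<\log(e\ell_m)\le1$, a contradiction.

Let $\pi'(s)$ be the first action satisfying the claim. It is measurable, since by left continuity the condition need only be checked at rational $u$. Then $X_{\pi'}\ge X_\pi-1/e$, which proves the inequality.

*Tightness.* The construction resembles the equal-revenue distributions of robust pricing (Bergemann and Schlag, 2008). Let $S$ be uniform on $\{1/m,2/m,\dots,3\}$ and let $Y=-\log U/(e\delta)$. In state $k$, set
$$\ell_{k,a}=e^{-k(1-a/m)},\qquad y_{k,a}=\frac{\ell_{k,a}-e^{-k}}k,\qquad R(a)=1-\ell_{k,a}1\{Y\ge y_{k,a}\}.$$
These rewards are comonotone. With $\beta=\alpha\delta$, (2) says that a policy with loss $L$ has robust loss
$$\inf_{\beta>0}\Big\{\beta+\frac\beta\delta\log\mathbb Ee^{\delta L/\beta}\Big\}.\tag{5}$$

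Comparing a Riemann sum with its integral gives $m^{-1}\sum_{b\le a}\ell_{k,b}\le y_{k,a}+1/m$. The uniform policy therefore has $L\le Y+1/m$. For $\beta>1/e$, the quantity $\mathbb Ee^{\delta Y/\beta}$ is finite and independent of $\delta$. So the robust loss of this policy is at most $1/e+1/m+o(1)$ as $\delta\to\infty$.

Now take any deterministic policy. For $\beta>1$, the objective in (5) exceeds $1$. For $\beta\le1$, let $k$ be the smallest state with $k\ge e\beta$, and let $a$ be the action chosen there. The event $\{S=k,\,Y\ge y_{k,a}\}$ has probability $e^{-e\delta y_{k,a}}/(3m)$. The objective is thus at least
$$\beta+\ell_{k,a}-e\beta y_{k,a}-\frac{\log(3m)}\delta\ \ge\ \beta+e^{-k}-\frac{\log(3m)}\delta\ \ge\ \frac2e-\frac1m-\frac{\log(3m)}\delta.$$
The last step uses $k\le e\beta+1/m$ and $\min_\beta(\beta+e^{-e\beta})=2/e$. The gap approaches $1/e$ as $\delta\to\infty$ and then $m\to\infty$. Lemma A.2 supplies the density lower bound. ∎

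## B Proofs for QA-DROPE

### B.1 Proof of Lemma 4.1

For $r\in[0,1]^m$, the coordinatewise minimum $u\mapsto\widehat Q(u)\wedge r$ is a continuous monotone path from $0$ to $r$. Integrate $\nabla g$ along it, substituting $t=\widehat Q_a(u)$ in coordinate $a$:
$$g(r)-g(0)=\sum_a\int_0^{r_a}\partial_ag(q^a(t)\wedge r)\,dt.$$
Define
$$\begin{aligned}H(r)&=g(0)+\sum_a\int_0^{r_a}\partial_ag(q^a(t))\,dt-g(r)\\&=\sum_a\int_0^{r_a}\big[\partial_ag(q^a(t))-\partial_ag(q^a(t)\wedge r)\big]\,dt.\end{aligned}$$
If $r=\widehat Q(u)$ and $t\le r_a$, then $q^a(t)\le r$. Thus $H(\widehat Q(u))=0$. For bounded $k$, we have $\mathbb E\int_0^{Q_a(U)}k=\int_0^1k\,(1-F_a)$, and likewise with hats. The first expression for $H$ then gives
$$\operatorname{Rem}_g=\mathbb EH(Q(U))-\mathbb EH(\widehat Q(U))=\mathbb EH(Q(U)).$$

In the second expression, the two arguments of $\partial_ag$ have the same $a$th coordinate, namely $t$. So $H\le0$ when the mixed partials are nonpositive. In general,
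$$|H(r)|\le\sum_{a\ne b}M_{ab}\int_0^{r_a}(q^a_b(t)-r_b)_+\,dt.$$
Since $\mathbb P(Q_a(U)>t,\ Q_b(U)\le y)=(F_b(y)-F_a(t))_+$, taking expectations gives $|\operatorname{Rem}_g|\le\sum_{a\ne b}M_{ab}J_{ab}$, where
$$J_{ab}=\iint_{[0,1]^2}1\{\widehat F_b(y)<\widehat F_a(t)\}\,(F_b(y)-F_a(t))_+\,dy\,dt.$$
Wherever this integrand is nonzero,
$$0<F_b(y)-F_a(t)\le|\Delta_a(t)|+|\Delta_b(y)|.$$
Hence $J_{ab}\le\|\Delta_a\|_2+\|\Delta_b\|_2$, which proves the case $j=1$.

For $j=2$, first restrict to $|\Delta_a(t)|\ge|\Delta_b(y)|$. There the integrand is at most $2|\Delta_a(t)|$. For fixed $t$, the density lower bound confines the contributing $y$ to an interval of length $2|\Delta_a(t)|/\omega$. This region contributes at most $4\|\Delta_a\|_2^2/\omega$. The other region is symmetric, and summing over $a\ne b$ finishes the proof. ∎

### B.2 Uniform Accuracy of Values and Gradients

**Lemma B.1.** *With probability at least $1-\beta$, all $\theta=(\pi,\nu)$ and $\theta'$ in $\operatorname{conv}(\Pi)\times\Lambda$ satisfy*
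$$-C(\zeta+\mathcal E(\pi))\le\widehat\Phi(\theta)-\Phi(\theta)\le C\zeta,\tag{6}$$
$$\big|(D\widehat\Phi-D\Phi)(\theta)[\theta'-\theta]\big|\le C(\zeta+\epsilon_F^j).\tag{7}$$

*Proof.* *Bias.* For a cost $g$, define
$$\Gamma_g(z)=I_g(\widehat F)+\frac1{\widehat\pi_0(a)}\int_0^1\partial_ag(q^a(t))\big(\widehat F_a(t)-1\{r\le t\}\big)\,dt.$$
Unconfoundedness gives
$$\mathbb E[\Gamma_g\mid S]-I_g(F)=\operatorname{Rem}_g+\sum_a\Big(\frac{\pi_0(a)}{\widehat\pi_0(a)}-1\Big)\int_0^1\partial_ag(q^a(t))\Delta_a(t)\,dt.\tag{8}$$
If $|\partial_ag|\le C$, the last sum has expected absolute value at most $C\epsilon_\pi\epsilon_F$, by Cauchy–Schwarz.

The derivatives of $h$ through order three are bounded on $[0,1]\times\Lambda$. The score (4) is $\Gamma_g$ for $g(r)=h(p\cdot r,\nu)$, whose mixed partials lie in $[-Cp_ap_b,0]$. Lemma 4.1 gives $-C\mathcal E(\pi)\le\mathbb E\operatorname{Rem}_g\le0$.

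Both $\Gamma_g$ and $I_g$ are linear in $g$. Their derivatives in the direction $\theta'-\theta$ are therefore $\Gamma_{\dot g}$ and $I_{\dot g}$, where
$$\dot g(r)=h_x(p\cdot r,\nu)\,(p'-p)\cdot r+\nabla_\nu h(p\cdot r,\nu)\cdot(\nu'-\nu).$$
This cost has bounded first and second derivatives. So $\mathbb E|\operatorname{Rem}_{\dot g}|\le C\epsilon_F^j$.

*Sampling error.* Both centered processes have the form $(\mathbb P_N-\mathbb P)G(Z,x(S))$. Here $x(s)=(\pi(s),\nu,\pi'(s),\nu')$, and $G$ is bounded and $C$-Lipschitz in $x$. For $L$-Lipschitz $G_i$ and independent Rademacher signs, the contraction inequality of Maurer (2016) states that
$$\mathbb E_\sigma\sup_x\sum_i\sigma_iG_i(x(s_i))\le\sqrt2L\,\mathbb E_\sigma\sup_x\sum_{i,l}\sigma_{il}x_l(s_i).$$
Bound the right side one coordinate at a time. A dual coordinate contributes at most $C\sqrt N$. For a policy coordinate, linearity makes the supremum over $\operatorname{conv}(\Pi)$ equal to that over $\Pi$. Squared empirical $L_2$ distance is at most Hamming distance, so Dudley's bound gives $C\sqrt N\kappa(\Pi)$. Symmetrization and the bounded differences inequality, applied to $\pm G$, complete the proof. ∎

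### B.3 Proof of Theorem 4.2

We have $\max_{\nu\in\Lambda}\Phi(\pi,\nu)\le\underline V(\pi)$, with equality for regular $\pi$. Part (i) follows from (6).

For (ii), $X_\pi$ is nonconstant, so $\Phi(\pi,\cdot)$ is strictly concave and has a unique maximizer $\nu^\star$. By (6) with $\Pi=\{\pi\}$, the empirical maximizer converges to $\nu^\star$ in probability. Let $Z_N(\nu)=(\mathbb P_N-\mathbb P)\Gamma(\cdot;\pi,\nu)$. The contraction argument, applied to $\nabla_\nu\Gamma$, shows that $Z_N$ has Lipschitz constant $O_p(N^{-1/2})$. The bias is $o_p(N^{-1/2})$ uniformly in $\nu$. Evaluating $\widehat\Phi$ at the empirical and population maximizers gives
$$\widehat V(\pi)-\underline V(\pi)=Z_N(\nu^\star)+o_p(N^{-1/2}).$$

Next we show that the estimated score converges. We have $\|\widehat Q_a-Q_a\|_1=\|\Delta_a\|_1$. Also, $\|\widehat Q_b\circ\widehat F_a-Q_b\circ F_a\|_1$ is the area of the set where exactly one of $\widehat F_b(y)<\widehat F_a(t)$ and $F_b(y)<F_a(t)$ holds. On that set,
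$$|F_b(y)-F_a(t)|\le2\max(|\Delta_a(t)|,|\Delta_b(y)|).$$
Its area is therefore at most $4(\|\Delta_a\|_1+\|\Delta_b\|_1)/\omega$. It follows from (4) that $\|\Gamma(\cdot;\pi,\nu^\star)-\Gamma^\star\|_{L_2(\mathbb P)}\le C(\epsilon_F+\epsilon_\pi)$. Chebyshev's inequality and $\mathbb E\Gamma^\star=\underline V(\pi)$ give the stated expansion.

For efficiency, consider the observed-data path $d\mathbb P_t=(1+tk)\,d\mathbb P$, with $k$ bounded and of mean zero. For small $t$ it satisfies Assumption 2.1 with $\eta/2$ and $\omega/2$, and its nuisances differ from those of $\mathbb P$ by $O(t)$. Apply (8) with truth $\mathbb P_t$, using the nuisances of $\mathbb P$ as estimates. Write $\Gamma^\star_\nu$ for the resulting score. Uniformly for $\nu$ near $\nu^\star$,
$$\Phi_t(\pi,\nu)=\Phi(\pi,\nu)+t\,\mathbb E[k\Gamma^\star_\nu]+O(t^2).$$
By concavity, the unrestricted maximizer of $\Phi_t$ converges to $\nu^\star$. The derivative of $\underline V(\pi)$ along the path is thus $\mathbb E[k\Gamma^\star]$. Such $k$ are dense among mean-zero square-integrable functions, which identifies the efficient influence function. ∎

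## C Proof of Regret Guarantees

Work on the event of Lemma B.1. By (6), every $\theta=(\pi,\nu)\in\Theta$ satisfies
$$\underline V(\pi)\ge\Phi(\theta)\ge\widehat\Phi(\theta)-C\zeta.\tag{9}$$

*Part (i).* Concavity of $\Phi$, together with (6) and (7), gives
$$D\widehat\Phi(\theta)[\theta'-\theta]\ge\widehat\Phi(\theta')-\widehat\Phi(\theta)-\zeta',\qquad\zeta'=C(\zeta+\epsilon_F^j).$$
The second derivative of $\widehat\Phi$ along any segment of $\Theta$ is bounded by a constant $L$. By linearity, $\theta'_t$ maximizes the derivative over all of $\Theta$. So $u_t=\sup_\Theta\widehat\Phi-\widehat\Phi(\theta_t)-\zeta'$ satisfies
$$u_{t+1}\le\Big(1-\frac2{t+2}\Big)u_t+\frac{2L}{(t+2)^2}.$$
Induction gives $u_T\le2L/(T+2)$. For regular $\pi$, (6) gives $\sup_\Theta\widehat\Phi\ge\underline V(\pi)-C(\zeta+\epsilon_F^j)$. Now apply (9) at $\theta_T$ and use $1/T\le\zeta$.

*Part (ii).* Let $(\alpha,\lambda)\in\Lambda$ be optimal for a regular $\pi\in\Pi$, and let $\alpha'$ be the nearest grid point. Then $(\alpha',\lambda\alpha'/\alpha)$ lies in $\Lambda$ and within $C/T$ of $(\alpha,\lambda)$. The iterations never decrease $\widehat\Phi$, and $\mathcal E(\pi)=0$. Hence
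$$\widehat\Phi(\theta_T)\ge\widehat\Phi(\theta_0)\ge\widehat\Phi(\pi,(\alpha,\lambda))-C/T\ge V(\pi)-C\zeta.$$
Apply (9) again.

*Part (iii).* For every $\theta'\in\Theta$, concavity and (7) give
$$\Phi(\theta')-\Phi(\theta)\le D\Phi(\theta)[\theta'-\theta]\le\varepsilon+C(\zeta+\epsilon_F^j).$$
Take $\theta'$ to be a regular policy paired with its dual optimizer. ∎

## D Proof of the Lower Bounds

### D.1 The Instances

For $|x|\le1/2$, define a reward law $F^x$ with quantile function $Q^x$.

- For $j=2$, let $F^x(t)=t-x\psi(t)$, where $\psi(t)=t(1-t)$. Its density lies in $[1/2,3/2]$.
- For $j=1$, put mass $q_0(1-x)$ at $0$ and the rest at $1$, where $q_0=e^{-\delta}/4$.

In both cases $F^x$ is affine in $x$ and $Q^x$ is nondecreasing in $x$. Moreover,
$$\|F^x-F^0\|_\infty\le|x|,\qquad\|Q^x-Q^{x'}\|_1\asymp|x-x'|,\qquad D_{KL}(F^x\|F^{x'})\le C(x-x')^2.$$

The supplied estimates are $\widehat\pi_0=1/2$ and $\widehat F_a=F^0$; our upper bounds smooth the latter as in Section 4.1. Each instance has uniform $S$ and $R(a)=Q^{x_a(S)}(U)$. Assumption 2.1 will hold with $\eta=1/4$ and $\omega=q_0/2$. Every $X_\pi$ is at least $Q^{-1/2}(U)$. This variable has positive robust value, since its mass at zero is below $e^{-\delta}$. By Lemma A.1, all policies are regular for a suitable $\underline\alpha$ depending only on $\delta$.

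Split each block into $2J$ equal cells. Let $\xi(s)$ be $+1$ on $J$ cells of each block and $-1$ on the others, with the arrangement drawn uniformly. Values of block-constant policies do not depend on the arrangement. As $J\to\infty$ with $N$ fixed, the observations fall in distinct cells with probability tending to one. Given the states, their signs then become independent in total variation. Consequently, if two families have the same law of $(A,R)$ given $S$ after averaging over the sign, every test between them errs with probability at least $1/3$ on some member, for large $J$.

Set $\epsilon=c_0\epsilon_F$ for a small constant $c_0\le1/4$, and let $\rho_0=\rho(Q^0(U))$. We use three facts about reward variables of the form $X=\sum_a\pi_a(S)Q^{x_a(S)}(U)$.

**(F1)** $|\rho(X)-\rho(X')|\le C\,\mathbb E|X-X'|$.

**(F2)** Raising each $x_a(s)$ to $x'_a(s)\ge x_a(s)$ raises $\rho(X)$ by at least $c\,\mathbb E\sum_a\pi_a(S)(x'_a-x_a)(S)$.

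**(F3)** Let $(x_1,x_2)=(\epsilon\xi,-\epsilon\xi)$. Every block-constant policy has value at most $\rho_0+C\epsilon^j\mathbb E\pi_2(S)$. The constant policy $(p,1-p)$ has value at least $\rho_0+cp(1-p)\epsilon^j$.

To prove them, note that all dual maxima are attained in $\Lambda$, where $h_x$ and $-h_{xx}$ lie between positive constants. Evaluating at the dual optimizer of either variable gives (F1), and evaluating at that of $X$ gives (F2). In (F3), both potential outcomes have law $F^0$ within each block, and $\mathbb E[(R(1)-R(2))^2\mid S]\asymp\epsilon^j$. The bounds on $h_{xx}$ give
$$\Phi(\pi,\nu)-\mathbb Eh(Q^0(U),\nu)\asymp\epsilon^j\,\mathbb E[\pi_1(S)\pi_2(S)]$$
uniformly on $\Lambda$. Maximizing over $\nu$ proves (F3).

Taking $x'_a=\max_bx_b$ in (F2) bounds the regret against the policy that always chooses the larger parameter.

### D.2 Proof of Theorem 6.1

It suffices to obtain each of the three terms separately. Below, $|x_a|\le2\epsilon$ always holds, so the outcome error bound is satisfied. For evaluation, assume $p\ge1/2$ by symmetry.

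*The term $\epsilon_F^j$.* Take $\pi_0=1/2$ and compare
$$H_0:(x_1,x_2)=(\mu,0),\qquad H_1:(x_1,x_2)=(\mu+\epsilon\xi,-\epsilon\xi).$$
Their sign-averaged laws agree. With $\mu=0$, (F3) separates the values of $(p,1-p)$ by $cp(1-p)\epsilon^j$, which gives the evaluation bound.

For learning, let $y=\int_0^1\widehat\pi_2(s)\,ds$. Under $H_0$, the regret is at least $c\mu y$ by (F2). Under $H_1$, compare with the fair coin. By (F1) and (F3), the regret is at least
$$c_1\epsilon^j-C_1\epsilon^jy-C_1\mu$$
for constants $c_1\le C_1$. Put $c_2=c_1/(4C_1)$ and $\mu=c_2\epsilon^j$. If $y>c_2$, the regret under $H_0$ is at least $cc_2^2\epsilon^j$. Otherwise, the regret under $H_1$ is at least $c_1\epsilon^j/2$. Applying the testing bound to $\{y>c_2\}$ proves the claim.

*The product term.* Put $\epsilon'=\epsilon_\pi/2$ and $\mu=\epsilon\epsilon'$. For $\sigma\in\{-1,1\}$, let
$$\pi_0(1\mid s)=\frac{1-\sigma\epsilon'\xi}2,\qquad x_1=\epsilon\xi+\sigma\mu,\qquad x_2=\epsilon\xi-\sigma\mu.$$
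The propensity error is at most $\epsilon_\pi$. For either action, the sign average of $\pi_0(a\mid s)$ is $1/2$, and that of $\pi_0(a\mid s)x_a$ is $0$. The averaged law therefore does not depend on $\sigma$. By (F2), the regret is at least $c\mu y$ when $\sigma=1$ and $c\mu(1-y)$ when $\sigma=-1$. Apply the testing bound to $\{y>1/2\}$.

For evaluation, use $x_2=0$ instead. The averaged laws still agree, and (F2) separates the two values by $c\mu$.

*The sampling term.* Let $\pi_0=1/2$ and $x_2=0$. On block $k$, let $x_1=\sigma_k\mu$, with independent uniform signs $\sigma_k$ and $\mu=c_3\sqrt{d/N}\le\epsilon$. Flipping one sign changes the sample law by at most $CN\mu^2/d$ in KL divergence. For small $c_3$, the total variation distance is at most $1/5$. Let $Y\in[0,1]$ be the probability that $\widehat\pi$ assigns to the worse action, averaged over blocks. The two-point bound in each block gives $\mathbb EY\ge2/5$, so $\mathbb P(Y\ge1/10)\ge1/3$. By (F2), the regret is at least $c\mu Y$.

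For evaluation, use one sign on the whole state space, with $\mu=c_3N^{-1/2}$. The two values differ by at least $c\mu$. ∎

## E Proof of Theorem 7.1

The proofs of Proposition 3.1 and of the $1/e$ inequality use only concavity of $h$, and concavity, monotonicity and translation equivariance of $\rho$. They apply unchanged.

### E.1 Upper Bounds

It suffices to prove (6), since the bounds for an approximate maximizer then follow from (6) and (9). On $[0,1]$, each $h(\cdot,\nu)$ is concave, nondecreasing and $B$-Lipschitz, for a constant $B\ge1$. Hence
$$h(x,\nu)=h(1,\nu)-\int_{(0,1]}(k-x)_+\,d\chi_\nu(k)$$
for a positive measure $\chi_\nu$ of mass at most $B$. The score is linear in $h$ and exact on constants. We may therefore take $h(x)=-(k-x)_+$, provided our bounds are uniform in $k$.

Let $u_k$ solve $p\cdot\widehat Q(u_k)=k$, and put $t_a=\widehat Q_a(u_k)$. The score becomes
$$-\sum_bp_b\int_0^{t_b}\widehat F_b(t)\,dt+\frac{p_a}{\widehat\pi_0(a)}\int_0^{t_a}\big(\widehat F_a(t)-1\{r\le t\}\big)\,dt.$$
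With $Y_a=t_a-Q_a(U)$, identity (8) holds with remainder
$$-\mathbb E\Big[\sum_ap_a(Y_a)_+-\Big(\sum_ap_aY_a\Big)_+\Big]=-\mathbb E\min\Big\{\sum_ap_a(Y_a)_+,\ \sum_ap_a(Y_a)_-\Big\}\le0.$$

We have $|F_a(t_a)-u_k|\le\bar\Delta$. So if $|U-u_k|>\bar\Delta$, all $Y_a$ have the same weak sign and the minimum vanishes. Otherwise $|Y_a|\le2\bar\Delta/\omega$, because $Q_a$ is $1/\omega$-Lipschitz and $Q_a(F_a(t_a))=t_a$. The most likely action contributes to only one of the two sums. The remainder is thus at most
$$\frac4\omega\big(1-\max_ap_a\big)\bar\Delta^2\le\frac4\omega\sum_ap_a(1-p_a)\bar\Delta^2$$
in absolute value.

For the sampling error, the increments of $t\mapsto p\cdot q^a(t)$ are at least $p_a$ times those of $t$. Thresholds for two pairs $(p,k)$ and $(p',k')$ therefore satisfy
$$p_a|t_a-t'_a|\le|k-k'|+\|p-p'\|_1.$$
So the score is bounded and $C$-Lipschitz in $(p,k)$. The contraction argument of Lemma B.1 applies with $k$ in place of $\nu$, which proves (6).

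### E.2 Lower Bounds

We verify regularity and (F1)–(F3) for the continuous family. Appendix D.2 then applies unchanged.

*Regularity.* Every reward variable in this family is atomless and satisfies $2U/3\le X\le2U$. Feasible weights are uniformly integrable, so $\rho(X)\ge v$ for a constant $v>0$. For CVaR, the optimal $\lambda$ is a quantile and lies in $[0,1]$. For an $f$-divergence, Fenchel's inequality gives
$$\mathbb Eh(X,\nu)\le\mathbb E[wX]+\alpha(\mathbb Ef(w)-\delta)$$
for every $w\ge0$ of mean one. The choice $w=1$ rules out $\alpha>1/\delta$. The choice $w=1\{U\le v/4\}/(v/4)$ rules out all sufficiently small $\alpha$. The slope of $f^*$ is at most $1$ on the negative axis and at least $1$ on the positive axis, so we may restrict $\lambda$ to $[0,1]$. All policies are thus regular for a suitable $\underline\alpha$, and (F1) follows.

A worst-case weight exists by uniform integrability. Equality in Fenchel's inequality makes it a supergradient of $h(\cdot,\nu^\star)$ at $X$. It is therefore a nonincreasing function of $X$, bounded by $B$.

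*Proof of (F2).* Let $w$ be worst-case for the larger variable $X'$. The event $\{X'\le1/(3B)\}$ has probability at most $1/(2B)$, so it contributes at most $1/2$ to $\mathbb Ew$. By monotonicity, $w\ge1/2$ on this event, which contains $\{U\le1/(6B)\}$. Implicit differentiation gives $\partial_xQ^x(u)\ge c\psi(u)$. Now use $\rho(X')-\rho(X)\ge\mathbb E[w(X'-X)]$.

*Proof of (F3).* Let $w(R(1))$ be worst-case for $R(1)$, which is uniform within each block. Then
$$V(\pi)\le\rho_0+\mathbb E\pi_2(S)\int_0^1w(t)\,\frac12\sum_\pm\big(1\pm\epsilon(2t-1)\big)\big(Q^{\mp\epsilon}(F^{\pm\epsilon}(t))-t\big)\,dt.$$
The sum is smooth and even in $\epsilon$, and it vanishes at $\epsilon=0$. It is $O(\epsilon^2)$ uniformly in $t$, which proves the upper bound.

For the lower bound, expand $Q^x(u)=u+x\psi(Q^x(u))$ in $x$. The reward variable of the fair coin has quantile function
$$\bar Q(u)=\tfrac12\big(Q^\epsilon(u)+Q^{-\epsilon}(u)\big)=u+\epsilon^2\psi(u)\psi'(u)+O(\epsilon^3).$$
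Let $w(u)$ be its worst-case weight, and let $\chi=-dw$, a positive measure of mass at most $B$. We have $\rho_0\le\int uw(u)\,du\le\rho_0+C\epsilon^2$. Also $\rho_0<1/2$, because a small decreasing tilt is feasible. For small $\epsilon$, integration by parts and Cauchy–Schwarz give
$$\int\psi\,d\chi=1-2\int uw(u)\,du\ge c,\qquad\int w\psi\psi'\,du=\frac12\int\psi^2\,d\chi\ge\frac{c^2}{2B}.$$
The fair coin thus has value $\int w\bar Q\ge\rho_0+c\epsilon^2$, once $c_0$ is small enough. Both pure actions have value $\rho_0$, so concavity extends the bound to every $p$. ∎
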